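# The limit of approximate design in the maximum hands-off control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turnpike property of the maximum hands-off control has been proposed as a route to approximate design. This paper determines how accurate an efficient design can be. First, with the system data written in binary, the minimal length of the control support is shown to be NP-hard to approximate within a factor $n^{1/2-\varepsilon}$, where $n$ is the state dimension. This holds for stable single-input systems whose problem is convex and whose turnpike inequality has absolute constants. Next, the exponent is shown to be sharp: for single-input systems under the hypotheses of the turnpike theorem and long horizons, two linear programs on a random grid of polynomial size achieve the factor $24\sqrt n$. Finally, on the hard family, the optimal value can be computed to high precision in time linear in the largest frequency, up to polynomial factors. No smaller power suffices under the strong exponential time hypothesis.

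## I. Introduction

A maximum hands-off control transfers a system between two given states while keeping a bounded actuator on for the shortest total time [2]. Finding the sparsest solution of a finite linear system is NP-hard [3]. In continuous time, however, a normal hands-off problem is equivalent to the convex $L^1$ optimal control problem [2], which is regarded as easy to solve (see, e.g., [4, §7.3]).

Sakamoto and Nagahara [1] found further structure. Their theorem concerns normal systems without imaginary eigenvalues, steered from the stable subspace to the unstable one. It says that the optimal control and state are exponentially small away from the two ends of a long horizon, and they suggest using this turnpike property for approximate design. In a related direction, Oishi, Iwata and Nagahara [5] reduce a discrete-time infinite-horizon sparse problem to a finite one. Such results shorten the interval on which the control must be designed. They leave open how hard the remaining problem is.

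In this paper, we show that it is hard even when the turnpike is as strong as one could ask. We construct single-input systems satisfying all the hypotheses of [1] whose optimal control vanishes outside the last eight units of time. Unless P = NP, no polynomial-time algorithm estimates their optimal cost within a factor $n^{1/2-\varepsilon}$. A closed formula estimates it within $O(\sqrt n)$, so the exponent is exact. The frequencies of these systems are written in binary and are superpolynomially large compared with the decay rate. We show that this feature is necessary and determine its price.

The closest earlier results concern maximization problems dual to ours. Bell, Delvenne, Jungers and Blondel [6] proved that deciding the nonnegativity of $c^\top e^{At}x_0$ is NP-hard, by substituting cosines for the variables of a polynomial. Håstad and Venkatesh [7] studied the advantage over a random assignment for linear equations modulo 2; square-root ratios and amplification by products of equations already appear there. We use both devices. However, the standard passage from a dual problem to the primal one requires high precision and loses a large approximation gap. To keep the gap, one must write down an initial state containing the moments of a random solution of a hard problem, without knowing any solution. We do this with a zero-knowledge symmetry, in the spirit of Feige and Kilian [8].

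The systems and their turnpike are described in §II. The lower bound is proved in §III and the matching design is given in §IV. The dependence on the frequencies is treated in §V, and §VI contains an example.

## II. Systems with a uniform turnpike

Consider the single-input system
$$\dot x=Ax+bu,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
A measurable control is *admissible* if $|u|\le1$ and $x(T)=x_f$, that is,
$$\int_0^Te^{-At}b\,u(t)\,dt=\xi:=e^{-AT}x_f-x_0. \tag{2}$$
We write $\mu$ for the Lebesgue measure and $\operatorname{supp}u=\{t\mid u(t)\ne0\}$. The stable and unstable subspaces of $A$ are $\mathscr L^-(A)$ and $\mathscr L^+(A)$.

**Problem 1 (Maximum hands-off control).** Minimize $\mu(\operatorname{supp}u)$ over the admissible controls. The optimal value is denoted by $V_T$.

**Assumption 1.** The pair $(A,b)$ is controllable and $A$ is nonsingular.

Put $f_p(t)=p^\top e^{-At}b$. If an admissible control exists, then one of least $L^1$ norm exists [1, §II]. By the maximum principle, it maximizes $f_p(t)u-p_0|u|$ for almost every $t$, where $p_0\in\{0,1\}$ and $(p_0,p)\neq0$. Under Assumption 1, $f_p$ is analytic and nonconstant for $p\ne0$, so this control takes only the values $0,\pm1$. Every admissible control satisfies $\|u\|_{L^1}\le\mu(\operatorname{supp}u)$. Hence the two problems have the same solutions and the same value, as in [2, Theorem 8]. In particular, $V_T$ is a convex function of $\xi$.

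The lower bounds use the following family.

**Assumption 2 (Damped oscillators).** Let $\mathcal F$ be a nonempty finite set of positive integers, $n=2|\mathcal F|$ and $\Omega=\max\mathcal F$. With $\mathbb R^n$ identified with $\mathbb C^{\mathcal F}$, system (1) is
$$\dot x_\omega=(-1+\mathrm i\omega)x_\omega+u,\qquad\omega\in\mathcal F.$$
Moreover, $|x_0|\le1$, $x_f=0$ and $T\ge9+\ln\Omega$.

The eigenvalues $-1\pm\mathrm i\omega$ are distinct and every mode is actuated. Thus Assumption 1 holds, $A$ is hyperbolic, $x_0\in\mathscr L^-(A)$ and $x_f\in\mathscr L^+(A)$. These are the hypotheses of the turnpike theorem in [1]. As input to an algorithm, $\mathcal F$ and a rational $x_0$ are written in binary, and $T$ is an integer written in unary.

For $\xi\in\mathbb C^{\mathcal F}$, let $\gamma(\xi)$ be the least total variation of a real measure $\nu$ on $\mathbb R/2\pi\mathbb Z$ with moments
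$$\int e^{-\mathrm i\omega t}\,d\nu(t)=\xi_\omega,\qquad\omega\in\mathcal F.$$
This is a norm on the real vector space $\mathbb C^{\mathcal F}$, and
$$\sqrt{2/n}\,|\xi|\le\gamma(\xi)\le\sqrt2\,|\xi|. \tag{3}$$
The left inequality follows from $\gamma(\xi)\ge\max_\omega|\xi_\omega|$. For the right one, take the density $\pi^{-1}\sum_\omega\operatorname{Re}(\xi_\omega e^{\mathrm i\omega t})$ and apply the Cauchy–Schwarz inequality.

**Proposition 2.1.** Under Assumption 2, Problem 1 has a solution, and with $\xi=-x_0$,
$$\gamma(\xi)\le e^TV_T\le3e^{2\pi}\gamma(\xi). \tag{4}$$
Every solution $u_T$ vanishes almost everywhere on $[0,T-8]$, and with its state $x_T$ it satisfies
$$|u_T(t)|+|x_T(t)|\le2e^8\left[e^{-t}+e^{-(T-t)}\right]\quad\text{a.e. on }[0,T]. \tag{5}$$

*Proof.* (Step 1) We prove (4). Condition (2) says that $e^tu(t)\,dt$, reduced modulo $2\pi$, has moments $\xi$. This gives the left inequality.

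Let $K$ be the de la Vallée Poussin kernel, namely twice the Fejér kernel of order $2\Omega$ minus that of order $\Omega$, each normalized to have integral one. Its moments equal $1$ for $|\omega|\le\Omega$, and $\|K\|_{L^1}\le3$, $\|K\|_\infty\le\Omega/2$. Take $\nu$ attaining $\gamma(\xi)$. Set $u=e^{-t}(K*\nu)$ on $[T-2\pi,T]$ and $u=0$ elsewhere. Then (2) holds, and
$$|u|\le e^{2\pi-T}\Omega\gamma(\xi)/2<1,\qquad\|u\|_{L^1}\le3e^{2\pi-T}\gamma(\xi).$$
This proves existence and (4). It also gives
$$V_T\le3\sqrt2\,e^{2\pi-9}/\Omega<1/(2\Omega). \tag{6}$$

(Step 2) We locate the support. The case $p_0=0$ would give $V_T=T$, so $p_0=1$. Here $f_p=e^tg_p$, where $g_p(t)=\sum_\omega\operatorname{Re}(\bar p_\omega e^{-\mathrm i\omega t})$.

The function $|g_p|$ attains its maximum at some $t^*\in[T-2\pi,T]$. By Bernstein's inequality, $|g_p|\ge\|g_p\|_\infty/2$ on $[t^*-1/(2\Omega),t^*]$. If $\|g_p\|_\infty>e^{8-T}$, then $|f_p|>e^{8-2\pi-1/2}/2>1$ on this interval. Thus $|u_T|=1$ there, contradicting (6). Therefore
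$$\|g_p\|_\infty\le e^{8-T}, \tag{7}$$
and $u_T=0$ for $t<T-8$.

Finally, $|x_T(t)|\le e^{-t}+|b|\int_0^t|u_T|$ and $|b|\le\Omega$. Together with (6), this yields (5). ∎

## III. A lower bound for approximate design

A number $\hat V$ *approximates $V_T$ within a factor $\alpha$* if $V_T\le\hat V\le\alpha V_T$. By (3) and (4), the number $3\sqrt2\,e^{2\pi-T}|x_0|$ does so with $\alpha=3e^{2\pi}\sqrt n$. The main result says that this exponent cannot be improved.

**Theorem 3.1.** Fix $\varepsilon\in(0,1/2)$. Under Assumption 2, approximating $V_T$ within a factor $n^{1/2-\varepsilon}$ is NP-hard. This remains true if $\Omega\le\exp(n^\varepsilon)$ and $T=n^k$, for any fixed integer $k\ge1$. Approximating $\limsup_{T\to\infty}e^TV_T$ within the same factor is also NP-hard.

Unless P = NP, one therefore cannot in polynomial time list intervals of total length at most $n^{1/2-\varepsilon}V_T$ that support an admissible control. The same holds for randomized algorithms unless NP ⊆ BPP.

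### A. Review of known results and two lemmas

We use three published results.

1. For some $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic [9].
2. If a two-prover one-round game has value at most $1-\delta$, with $\delta>0$, then its $r$-fold parallel repetition has value at most $\rho^r$. Here $\rho<1$ depends only on $\delta$ and the sizes of the answer sets [10].
3. Fix $D$ such that $D-1$ is a prime congruent to 1 modulo 4. Given $R$, one can construct in time polynomial in $R$ a $D$-regular graph with between $R$ and $O(R)$ vertices, whose random walk operator has norm at most $2/\sqrt D$ on functions of mean zero [11].

The first lemma uses Håstad's test and his soundness analysis [12]. What is added is that, in case (Y), the mean of each individual monomial is known in advance.

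**Lemma 3.2.** Fix $\theta>0$. The input is a list $\chi_1,\dots,\chi_M$ of signed products of three distinct variables among $z_1,\dots,z_N$, together with rationals $c_j\in[1/4,1]$. It is NP-hard to distinguish the following cases.

- **(Y)** Some random vector $z\in\{\pm1\}^N$ satisfies $\mathbb E\chi_j(z)=c_j$ for every $j$.
- **(N)** Every $z\in[-1,1]^N$ satisfies $|M^{-1}\sum_j\chi_j(z)|\le\theta$.

*Proof.* (Step 1) Take a graph as in result 1, orient its edges, and fix a large constant $r$. Choose $r$ independent uniform edges and a uniform endpoint of each. Let $w$ be the tuple of edges and $v$ the tuple of endpoints. Let $\Gamma$ be the set of $r$-tuples of ordered pairs of distinct colors, and $\Sigma$ the set of $r$-tuples of colors. The map $\pi:\Gamma\to\Sigma$ reads the colors of the chosen endpoints.

Two provers, given $w$ and $v$ respectively, answer $a_w\in\Gamma$ and $a_v\in\Sigma$. They win if $\pi(a_w)=a_v$. For a graph of the second kind, the game with $r=1$ has value at most $1-\delta_0/2$. By result 2, the present game then has value at most $\rho^r$.

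Introduce variables $X_v(f)$ for $f\in\{\pm1\}^\Sigma$, and $Y_w(g)$, $Z_w(g)$ for $g\in\{\pm1\}^\Gamma$. Choose $(w,v,\pi)$ as above, and independently choose uniform $f$, $g$ and $\sigma\in\{\pm1\}$. Choose also $h\in\{\pm1\}^\Gamma$ with independent entries of mean $1/2$. Put
$$\chi=\sigma\,X_v(f)\,Y_w(g)\,Z_w\big(\sigma\,(f\circ\pi)\,g\,h\big),\qquad c=|\Gamma|^{-1}\sum_{a\in\Gamma}h(a).$$
List all outcomes with multiplicities proportional to their probabilities. The list has polynomial length.

(Step 2) Suppose that the graph has a proper 3-coloring. In each of the $r$ coordinates, apply an independent uniform permutation of the colors to it. This gives random answers such that $\pi(a_w)=a_v$ always holds and each $a_w$ is uniform on $\Gamma$. Set $X_v(f)=f(a_v)$ and $Y_w(g)=Z_w(g)=g(a_w)$. Each entry of the list then has $\chi=h(a_w)$, whose mean is $c$.

(Step 3) Suppose that the graph is of the second kind, and give the variables values in $[-1,1]$. Expand $X_v,Y_w,Z_w$ in Fourier–Walsh series. For $\beta\subset\Gamma$, let $\pi_2\beta$ be the set of points of $\Sigma$ having an odd number of preimages in $\beta$. Averaging over $\sigma,f,g,h$ gives
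$$\mathbb E\chi=\mathbb E_{w,v}\sum_{|\beta|\text{ odd}}\hat X_v(\pi_2\beta)\hat Y_w(\beta)\hat Z_w(\beta)\,2^{-|\beta|}.$$
The Cauchy–Schwarz inequality, Parseval's identity and $4^{-|\beta|}\le1/|\beta|$ yield
$$(\mathbb E\chi)^2\le\mathbb E_{w,v}\sum_{|\beta|\text{ odd}}\hat X_v(\pi_2\beta)^2\,\hat Y_w(\beta)^2/|\beta|.$$

Let one prover choose $\alpha\subset\Sigma$ with probability $\hat X_v(\alpha)^2$, and the other choose $\beta\subset\Gamma$ with probability $\hat Y_w(\beta)^2$. Each answers with a uniform element of the chosen set, and arbitrarily if no nonempty set is chosen. If $|\beta|$ is odd and $\alpha=\pi_2\beta$, then $\alpha$ is nonempty and they win with probability at least $1/|\beta|$. Hence $|\mathbb E\chi|\le\rho^{r/2}$.

(Step 4) Delete the entries with $c<1/4$. By Chebyshev's inequality, their fraction is at most $\eta=12\cdot6^{-r}$. Step 2 is unaffected. The bound of Step 3 becomes $(\rho^{r/2}+\eta)/(1-\eta)$, which is at most $\theta$ for large $r$. ∎

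We next enlarge the gap by multiplying monomials. Each product will cost state variables, so few products must suffice. The usual estimate for expander walks would give only the exponent $1/4$. The following lemma adapts Ta-Shma's idea [13] of making short stretches of the walk independent.

**Lemma 3.3.** Fix an integer $\kappa\ge1$ and $D$ as in result 3, such that $\theta:=2D^{-\kappa/(2\kappa+2)}\le1$. Given $M$ and $\ell$, one can construct, in time polynomial in $M$ and $D^\ell$, a list $\mathcal W$ of $O(M^{2\kappa})D^\ell$ tuples $\mathbf j\in\{1,\dots,M\}^\ell$ such that
$$\Big|\frac1{|\mathcal W|}\sum_{\mathbf j\in\mathcal W}\prod_{i=1}^\ell y_i(j_i)\Big|\le(8\theta)^\ell$$
for all $y_1,\dots,y_\ell:\{1,\dots,M\}\to[-1,1]$ whose means have modulus at most $\theta$.

*Proof.* (Step 1) Take a graph from result 3 with $R=\lceil(\kappa M^\kappa/\theta^\kappa)^2\rceil$, and let $\mathcal V$ be its vertex set. We shall choose labelings $\phi_1,\dots,\phi_\kappa:\mathcal V\to\{1,\dots,M\}$ and extend them by $\phi_{i+\kappa}=\phi_i$. The list consists of the tuples $(\phi_i(v_i))_{i\le\ell}$ over all walks $v_1,\dots,v_\ell$.

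Fix an offset modulo $\kappa$ and a pattern of $\kappa$ labels. Let $P$ be the probability that a stationary walk shows this pattern at that offset. If all labels are independent and uniform, then $P$ has mean $M^{-\kappa}$. Its variance is at most $\kappa/|\mathcal V|$, because two walks use independent labels unless they visit the same vertex at the same step. Thus the sum
$$\Psi=\sum_{\text{offsets, patterns}}(P-M^{-\kappa})^2$$
has mean at most $\kappa^2M^\kappa/|\mathcal V|$.

The quantity $\Psi$ is a combination of polynomially many products of at most $2\kappa$ label indicators. Its conditional expectations are therefore computable in polynomial time. Fix the labels one at a time without increasing the conditional expectation. By the Cauchy–Schwarz inequality, the law of any $\kappa$ consecutive labels along the walk is then within $\ell^1$ distance $\kappa M^\kappa|\mathcal V|^{-1/2}\le\theta^\kappa$ of the uniform law.

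(Step 2) Give $\mathcal V$ the uniform probability. Let $H$ be the walk operator, $J$ the projection onto constants, $E=H-J$, and $\Pi_i$ the multiplication by $y_i\circ\phi_i$. For an interval $I=\{i,\dots,k\}$, put
$$\alpha(I)=\langle1,\Pi_iH\Pi_{i+1}\cdots H\Pi_k1\rangle,$$
and define $\beta(I)$ in the same way with $E$ in place of $H$.

Substituting $H=E+J$ writes $\alpha(I)$ as the sum of $\prod_s\beta(I_s)$ over the $2^{|I|-1}$ partitions of $I$ into intervals $I_s$. Substituting $E=H-J$ writes $\beta(I)$ as a signed sum of the products $\prod_s\alpha(I_s)$.

If $|I|\le\kappa$, Step 1 gives $|\alpha(I)|\le\theta^{|I|}+\theta^\kappa\le(2\theta)^{|I|}$. The second expansion then gives $|\beta(I)|\le(4\theta)^{|I|}$. If $|I|>\kappa$, then $|I|-1\ge|I|\kappa/(\kappa+1)$, so
$$|\beta(I)|\le(2/\sqrt D)^{|I|-1}\le\theta^{|I|}.$$
The first expansion now gives $|\alpha(\{1,\dots,\ell\})|\le(8\theta)^\ell$, which is the assertion. ∎

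### B. Hardness analysis for maximum hands-off control

*Proof of Theorem 3.1.* (Step 1) We choose the parameters. Take $\kappa$ with $\kappa/(2\kappa+2)>1/2-\varepsilon$. Then take $D$ so large that the number $\theta$ of Lemma 3.3 satisfies
$$(32\theta)^{-1}\ge2(16D)^{1/2-\varepsilon}. \tag{8}$$
Consider an instance of Lemma 3.2 with this $\theta$. Put $\ell=C\lceil\log_2(MN)\rceil$, where $C$ is a large integer depending only on $\varepsilon$. We may assume that $\ell\ge13$ and that the list of Lemma 3.3 has $|\mathcal W|\le(2D)^\ell$.

(Step 2) We construct the system. Take $\ell$ disjoint copies $z^{(1)},\dots,z^{(\ell)}$ of the variables and renumber them $z_1,\dots,z_{\ell N}$. For $\mathbf j\in\mathcal W$, write
$$\prod_{i=1}^\ell\chi_{j_i}(z^{(i)})=\sigma_{\mathbf j}\prod_{k\in S(\mathbf j)}z_k,\qquad c_{\mathbf j}=\prod_{i=1}^\ell c_{j_i}\ge4^{-\ell},$$
where $\sigma_{\mathbf j}=\pm1$ and $|S(\mathbf j)|=3\ell$. Let $\mathcal S$ be the family of distinct sets $S(\mathbf j)$, and put $m_{S(\mathbf j)}=\sigma_{\mathbf j}c_{\mathbf j}$.

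In case (Y), independent copies of the random vector satisfy
$$\mathbb E\prod_{k\in S}z_k=m_S,\qquad S\in\mathcal S. \tag{9}$$
Hence, if two tuples prescribe different values of one $m_S$, we may answer (N) at once. Assume that this does not happen.

Put $n=8^\ell|\mathcal S|$ and $R=12\ell n$. Let $\mathcal F_S$ consist of the $2^{3\ell-1}$ positive numbers of the form $\sum_{k\in S}\pm R^k$. Expansions in base $R$ with digits $0,\pm1$ are unique, so the union $\mathcal F=\bigcup_S\mathcal F_S$ is disjoint and has $n/2$ elements. Define
$$\xi_\omega=m_S/n\quad(\omega\in\mathcal F_S),\qquad x_0=-\xi.$$
Then
$$|x_0|\le1,\qquad8^\ell\le n\le(16D)^\ell,\qquad\ln\Omega=O(\ell^2N).$$
The construction takes polynomial time. For large $C$ we have $9+\ln\Omega\le8^{\varepsilon\ell}\le n^\varepsilon$, so Assumption 2 holds for every $T\ge n^\varepsilon$.

(Step 3) In case (Y), we show that $\gamma(n\xi)\le2$. For a sign vector $z$, put
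$$t(z)=\pi\sum_{k:\,z_k=-1}R^{-k}.$$
Since $R$ is even, $R^kt(z)$ lies, modulo $2\pi$, within $\pi/(R-1)$ of $0$ if $z_k=1$ and of $\pi$ if $z_k=-1$. Consequently, for $\omega\in\mathcal F_S$,
$$\Big|e^{-\mathrm i\omega t(z)}-\prod_{k\in S}z_k\Big|\le\frac{3\pi\ell}{R-1}\le\frac1n.$$
Let $\zeta$ be the moment vector of the law of $t(z)$, with $z$ as in (9). Then $\gamma(\zeta)\le1$, and each entry of $n\xi-\zeta$ has modulus at most $1/n$. By (3), $\gamma(n\xi)\le1+n^{-1/2}\le2$.

(Step 4) In case (N), consider
$$F(t)=\frac1{|\mathcal W|}\sum_{\mathbf j\in\mathcal W}\sigma_{\mathbf j}\prod_{k\in S(\mathbf j)}\cos(R^kt).$$
For fixed $t$, set $z_k=\cos(R^kt)$ and apply Lemma 3.3 to $y_i(j)=\chi_j(z^{(i)})$. This gives $|F(t)|\le(8\theta)^\ell$.

The product $\prod_{k\in S}\cos(R^kt)$ is the average of $\cos\omega t$ over $\omega\in\mathcal F_S$. Thus every real measure $\nu$ with moments $n\xi$ satisfies
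$$\int F\,d\nu=\frac1{|\mathcal W|}\sum_{\mathbf j\in\mathcal W}c_{\mathbf j}\ge4^{-\ell}.$$
By (8), $\gamma(n\xi)\ge(32\theta)^{-\ell}\ge2^\ell n^{1/2-\varepsilon}$.

(Step 5) Proposition 2.1 now gives, for every $T\ge n^\varepsilon$,
$$ne^TV_T\le6e^{2\pi}\ \text{ in case (Y)},\qquad ne^TV_T\ge2^{13}n^{1/2-\varepsilon}\ \text{ in case (N)}.$$
Since $2^{13}>12e^{2\pi}$, an approximation within a factor $n^{1/2-\varepsilon}$ separates the two cases. The bounds are uniform in $T$, so all the assertions follow. ∎

## IV. An approximate design attaining the exponent 1/2

We now construct a control within a factor $O(\sqrt n)$ of the optimum for all single-input systems covered by the turnpike theorem of [1]. Put
$$\Lambda=3n(2n)^n\|A\|,\qquad q=\lceil32n^2\ln(250n)\rceil.$$
Consider the intervals $[0,2^{-k}T]$ and $[T-2^{-k}T,T]$ for the integers $k\ge0$ with $2^{-k}T\ge1/\Lambda$. Draw $q$ independent uniform points from each, and order them as $t_1\le\dots\le t_G$. The number $G$ is bounded by a polynomial in $n$ and $\log(2+\|A\|T)$. Similar sampling, denser near the endpoints, is used for Fourier-sparse signals in [14].

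If $\xi=0$, take $u=0$. Otherwise proceed as follows.

1. Minimize $S=\sum_i|c_i|$ subject to $\sum_ic_ie^{-At_i}b=\xi$.
2. Put $w_i=|c_i|+S/G$ and $J_i=(1-2S/T)t_i+[\sum_{k<i}w_k,\sum_{k\le i}w_k]$. Let $h_i$ be the average of $e^{-At}b$ over $J_i$.
3. Minimize $\sum_i|c_i'|$ subject to $\sum_i(c_i+c_i')h_i=\xi$.
4. Set $u=(c_i+c_i')/w_i$ on $J_i$ and $u=0$ elsewhere.

**Theorem 4.1.** Suppose that Assumption 1 holds, $x_0\in\mathscr L^-(A)$ and $x_f\in\mathscr L^+(A)$. For every sufficiently large $T$, with probability at least $9/10$, this control is admissible and
$$\mu(\operatorname{supp}u)\le24\sqrt n\,V_T.$$
It is enough that $T\ge1/(3n\|A\|)$ and $576\,nG\Lambda V_T\le1$.

*Proof.* Write $\|f\|$ for the maximum of $|f|$ on $[0,T]$. The functions $f_p$ form an $n$-dimensional translation-invariant space $\mathcal E$.

(Step 1) We show that $\|f'\|\le\Lambda\|f\|$ for $f\in\mathcal E$. On a subinterval of length $\tau=1/(3n\|A\|)$, let $m_k$ be the maximum of $\tau^k|f^{(k)}|$, and let $m=\max_{k<n}m_k$.

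The $k$-th difference at equally spaced nodes provides a point where $\tau^k|f^{(k)}|\le(2k)^km_0$. Hence $m_k\le(2k)^km_0+m_{k+1}$, and so $m\le n(2n)^{n-1}m_0+m_n$. The Cayley–Hamilton theorem gives
$$m_n\le\big((1+\tau\|A\|)^n-1\big)m\le m/2.$$
Thus $m_1\le m\le(2n)^nm_0$, as required.

(Step 2) We recall an argument of Borwein and Erdélyi [15]. The squares of an orthonormal basis of $\mathcal E$ in $L^2(0,t)$ have total integral $n$. Their sum is therefore at most $n/t$ at some $s\in[0,t]$. Applying the Cauchy–Schwarz inequality at $s$ to $f(\cdot+t-s)$ gives
$$f(t)^2\le\frac nt\int_0^{2t}f^2. \tag{10}$$

(Step 3) We show that, with probability at least $9/10$,
$$\|f\|\le12\sqrt n\max_i|f(t_i)|\quad\text{for all }f\in\mathcal E. \tag{11}$$
Let $\|f\|=1$. By Step 1, $|f(t)|\ge1/2$ at some point at distance at least $1/(2\Lambda)$ from both endpoints. By reflection we may assume $t\le T/2$.

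One sampling interval $I$ starting at $0$ has length in $[2t,4t)$. By (10), the average of $f^2$ over $I$ is at least $1/(16n)$. Hence $|f|\ge1/(6\sqrt n)$ on a fraction at least $1/(32n)$ of $I$. The samples miss this set with probability at most $e^{-q/(32n)}\le(250n)^{-n}$.

The unit sphere of $\mathcal E$ has a $1/(12\sqrt n)$-net with at most $(25\sqrt n)^n$ points. A union bound over this net proves (11).

(Step 4) Assume (11). By (2), $p^\top\xi\le V_T\|f_p\|$ for all $p$. Linear programming duality gives $S\le12\sqrt n\,V_T$, and therefore
$$2S\Lambda\le\frac1{24\sqrt n\,G}.$$
In particular $2S\le T$. The intervals $J_i$ lie in $[0,T]$, have disjoint interiors, and have total length $2S$. Each point of $J_i$ is within $2S$ of $t_i$, so Step 1 gives
$$|p^\top h_i-f_p(t_i)|\le\frac{\|f_p\|}{24\sqrt n\,G}.$$
It follows that
$$\|f_p\|\le24\sqrt n\max_i|p^\top h_i|,\qquad p^\top\Big(\xi-\sum_ic_ih_i\Big)\le\frac{S\|f_p\|}{24\sqrt n\,G}.$$
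Duality for the second program yields $\sum_i|c_i'|\le S/G$. Thus $|u|\le1$, condition (2) holds, and $\mu(\operatorname{supp}u)\le2S\le24\sqrt n\,V_T$.

(Step 5) It remains to check the condition on $T$. On $[0,1]$, use the minimum-energy control from $0$ to $e^{A(1-T)}x_f$. On $[T-1,T]$, use the one from $0$ to $-e^{AT}x_0$. Both are exponentially small in $T$, and by superposition their sum takes $x_0$ to $x_f$. Hence $V_T$ decays exponentially, whereas $G=O(\log T)$. ∎

**Remark 4.1.**

1. For large $n$, the instances of Theorem 3.1 with $T=n^2$ satisfy the condition of Theorem 4.1. The two bounds therefore apply to the same problems.
2. Theorem 4.1 bounds the size of the linear programs. It makes no claim about the bit complexity of evaluating their coefficients for general $A$. Sharpness of Theorem 3.1 in the bit model follows from (3) and (4).

## V. Dependence on the largest frequency

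The hard systems oscillate many times inside the boundary layer. The next theorem shows that about one unit of work per oscillation suffices. It also shows that this much is needed under the strong exponential time hypothesis [16], which asserts that no $c<1$ allows $k$-SAT on $N$ variables to be solved in time $O(2^{cN})$ for every $k$.

We use the ellipsoid method in the following form [17, §4.3]. Let a convex body be given by inner and outer balls and a weak membership oracle, that is, one allowed to err within a prescribed distance of the boundary. Then a linear function, or a convex function with an evaluation oracle, can be minimized over it to any prescribed number of digits in oracle-polynomial time.

**Theorem 5.1.** Under Assumption 2, consider computing $e^TV_T$ with error at most $2^{-q}$. Let $\lambda$ be the input length plus $q$.

1. This can be done in time $\Omega\,\lambda^{O(1)}$.
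2. If it can be done in time $\Omega^{1-\varepsilon}\lambda^{O(1)}$ for some $\varepsilon\in(0,1)$, then $k$-SAT can be solved in time $2^{(1-\varepsilon+o(1))N}$ for every $k$.

*Proof.* (Step 1) We prove the first assertion. For $|u|\le1$, one has $|u|\ge f_pu-(|f_p|-1)_+$. Therefore
$$V_T\ge\Phi(p):=p^\top\xi-\int_0^T(|f_p(t)|-1)_+\,dt.$$
Equality holds at the multiplier in the proof of Proposition 2.1, which satisfies $|p|\le\sqrt2\|g_p\|_\infty\le1$ by (7). Thus $V_T$ is the maximum of the concave function $\Phi$ over the unit ball.

To evaluate $\Phi$, divide $[0,T]$ into $\Omega T$ equal intervals. On each, replace $f_p$ by a rational approximation of its Taylor polynomial, of polynomial degree. Locate the points where this polynomial equals $\pm1$, and integrate. Each interval takes polynomial time, so the ellipsoid method gives the assertion.

(Step 2) For the second assertion, fix $k$ and take a $k$-CNF formula without repeated clauses. We encode assignments by residues modulo primes, following Plaisted [18]. Divide the variables into blocks of $\beta=2\lceil\log_2N\rceil$ variables, the last possibly shorter. For large $N$, assign to the blocks distinct primes in $(2^\beta,2^{\beta+1})$. Their product is $P=2^{N+o(N)}$.

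An integer $\tau$ assigns to each block the last binary digits of its residue modulo that block's prime. Every assignment occurs, by the Chinese remainder theorem.

Whether a given clause is violated depends on $\tau$ modulo a product of at most $k$ of the primes. Interpolate each such indicator by its discrete Fourier series and add the results. We obtain a real trigonometric polynomial $H$ that counts the violated clauses at integer $\tau$. It has $N^{O(k)}$ terms, with frequencies in $(2\pi/P)\mathbb Z\cap[0,\pi]$. Also $|H|,|H'|\le L$ for an explicit integer $L=N^{O(k)}$. Put
$$F(\tau)=\big(2L^2-H(\tau)-L^2\sin^2\pi\tau\big)\cos4\pi\tau.$$
The first factor is nonnegative. If $\tau_0$ is an integer nearest to $\tau$ and $\delta=|\tau-\tau_0|$, then
$$H(\tau)+L^2\sin^2\pi\tau\ge H(\tau_0)-L\delta+4L^2\delta^2\ge H(\tau_0)-1/16.$$
Hence $\|F\|_\infty\ge2L^2$ if the formula is satisfiable, and $\|F\|_\infty\le2L^2-15/16$ otherwise.

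Let $Q=28L^2$ and $g(t)=F(QPt/2\pi)$. This function has period $2\pi/Q$. Its frequencies lie in an explicit set $\mathcal F$ of $N^{O(k)}$ positive integers, with $\Omega\le3QP=2^{N+o(N)}$. Choose an integer $T\ge9+\ln(Q\Omega)$ of size $O(N)$.

(Step 3) Put $\rho=e^{-T}/n$, and let $\mathcal K$ be the convex set of feasible $\xi$ with $V_T(\xi)\le\rho$. It lies in the ball of radius $1/2$. By (3) and (4), it contains the ball of radius $1/(5e^{2\pi}n)$.

Since $V_T$ is convex and $V_T(0)=0$, the inequality $V_T(\xi)\le(1+\delta)\rho$ implies $\xi/(1+\delta)\in\mathcal K$. Likewise, $V_T(\xi)>(1-\delta)\rho$ implies $\xi/(1-\delta)\notin\mathcal K$. The assumed algorithm therefore provides a weak membership oracle for $\mathcal K$.

By (2), the number $n\int_0^Te^tg(t)u(t)\,dt$ is a linear function of $\xi$, whose coefficients are computable to any precision in polynomial time. Its maximum over $\mathcal K$ is at most $\|g\|_\infty$. Conversely, take a pulse of modulus one and length $\rho$ ending at a maximum point of $|g|$ in $[T-2\pi/Q,T]$. By Bernstein's inequality, a suitable sign gives at least
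$$e^{-2\pi/Q-\rho}(1-\Omega\rho)\|g\|_\infty\ge(1-7/Q)\|g\|_\infty.$$

The maximum is thus at least $2L^2-1/2$ for a satisfiable formula and at most $2L^2-15/16$ otherwise. The ellipsoid method distinguishes these cases in time $\Omega^{1-\varepsilon}N^{O(k)}=2^{(1-\varepsilon+o(1))N}$. ∎

## VI. Example

A hand calculation shows where the factor $\sqrt n$ comes from. Let $d$ be a power of two and $\mathcal F=\{1,\dots,d\}$, so that $n=2d$.

If $\xi_\omega=d^{-1/2}$ for all $\omega$, a single point mass at $0$ has the required moments, and $\gamma(\xi)=d^{-1/2}$.

Now let $\xi_\omega=s_\omega d^{-1/2}$, where $s_\omega$ are the Rudin–Shapiro signs. They satisfy $|\sum_\omega s_\omega e^{\mathrm i\omega t}|\le\sqrt{2d}$ for all $t$ [19]. Every measure with these moments integrates $\sum_\omega s_\omega\cos\omega t$ to $\sqrt d$, so $\gamma(\xi)\ge1/\sqrt2$.

The two initial states have the same amplitude in every mode, and both optimal trajectories obey (5). By (4), their hands-off costs nevertheless differ by a factor of order $\sqrt n$. Theorem 3.1 shows that, for general $\mathcal F$ and $x_0$, a difference of nearly this size is NP-hard to detect.

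## VII. Conclusions

We have determined the approximation exponent of the single-input maximum hands-off problem on a family satisfying the hypotheses of the turnpike theorem. Convexity and a turnpike with absolute constants do not allow a polynomial-time factor $n^{1/2-\varepsilon}$ unless P = NP. For long horizons, two linear programs of polynomial size attain the factor $24\sqrt n$ for every single-input system satisfying those hypotheses. The difficulty lies in the oscillations inside the boundary layer, so a better efficient guarantee needs a further assumption, such as a bound on the ratio of the frequencies to the decay rate.
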